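\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Pois}{\operatorname{Poisson}}

\title{A Short Proof of Structural Irreducibility\\ for Self-Referential $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider random $K$-SAT on $N$ variables, with
$K=\lceil(1+\varepsilon)\log_2N\rceil$ and with the number $M$ of clauses
chosen so that the expected number of solutions tends to $\lambda$, for fixed
$\varepsilon,\lambda>0$. Fang, Li, Liu, Luo, Tong, and Xu proved that, with
positive limiting probability, the formula has a unique solution and each set
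of at most $N^c$ clauses ($c<1$ fixed) is shared with an unsatisfiable
companion. The main work is a Poisson limit for the solution count. They
obtain it from a four-range estimate over Hamming distances, Poissonization,
a Stein--Chen bound, and de-Poissonization. We give a short elementary proof
of both results. We delete the clauses that one fixed assignment falsifies,
and then refill their slots with clauses that it satisfies. Three
expectations and Markov's inequality show that, with high probability, this
adds exactly one solution. The Poisson probabilities follow from a recursion,
and irreducibility follows by counting clause slots. The number of clauses in
the ensemble is never randomized, and no Poisson approximation theorem is
used. Like the original, the theorem concerns clause queries and gives no
bound on computation after the input has been read.
\end{abstract}

\section{Introduction}

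Self-reference can produce two instances that look alike locally and have
opposite answers: the only solution of the first is used to write down the
second. Such instances were studied by Xu and Zhou~\cite{xu2025} for
constraint satisfaction and by Zhou~\cite{zhou2026} for dominating sets. Fang
et al.~\cite{fang2026} constructed them in random $K$-SAT of logarithmic
width. Their main result, the structural irreducibility theorem, says that no
small set of clauses separates a typical uniquely satisfiable formula from
all of its unsatisfiable companions.

The companions are easy to build. The difficulty is to prove that a unique
solution occurs with probability bounded away from zero, whatever the
limiting mean $\lambda$ of the solution count. This question belongs to the
study of random $K$-SAT with growing width. Frieze and
Wormald~\cite{frieze2005} located the threshold for $K-\log_2N\to\infty$ by
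the second moment method. Building on their calculations, Coja-Oghlan and
Frieze~\cite{coja2008} used a second round of clause exposure to reach a
Poisson limit, in the model where the literals of a clause are drawn with
replacement.

For clauses on distinct variables, Fang et al.\ prove the Poisson limit by
passing to a Poisson number of clauses, applying the Stein--Chen bound for
positively related indicators, and transferring the result back. Liu and
Zhao~\cite{liu2026} showed that the limit holds precisely when
$N2^{-K}\to0$, and their proof of sufficiency takes the same route. They also
give a direct lower bound on the probability of uniqueness, which is positive
only for $\lambda<1$. Later work on these formulas~\cite{wu2026,zhao2026}
takes the Poisson limit as an input. We therefore ask:
\[
  \emph{Can irreducibility be proved directly in the original ensemble, for
  every $\lambda$?}
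\]

We show that it can. The statements are known, and our contribution is their
proof.

\begin{itemize}
\item \textbf{Deleting and Refilling:} A random formula and a formula with a
planted solution can be generated with a large common subformula. Apart from
the planted assignment, all three have $\lambda+o(1)$ solutions on average.
Since the subformula keeps every solution of the other two, the three counts
agree with high probability. This gives the Poisson limit
(Theorem~\ref{thm:poisson}) and replaces Poissonization, the Stein--Chen
bound, and de-Poissonization.

\item \textbf{One Inequality for Nearby Assignments:} The argument needs an
upper bound on one sum over Hamming distances (Lemma~\ref{lem:sum}). Taking
the reciprocal of the exponent lets us treat together all distances from $1$
to almost $N/2$.

\item \textbf{Irreducibility at Full Strength:} For all fixed
$\varepsilon,\lambda>0$ and width $\lceil(1+\varepsilon)\log_2N\rceil$, we
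recover the irreducibility theorem, its limiting probability
$\lambda e^{-\lambda}$, and the deterministic and randomized query bounds of
\cite[Theorems~8 and~9]{fang2026} (Theorem~\ref{thm:main}).
\end{itemize}

Several ideas are borrowed. The characterization of the Poisson law by size
bias underlies Chen's method~\cite{chen1975}. Forcing a coupon to be missed
by redrawing the rounds that collected it is a standard coupling in that
method~\cite{barbour1992,ross2011}; see Betken and Th\"ale~\cite{betken2022}
for a size-bias coupling when coupons come in groups. Fang et al.\ delete the
clauses falsified by an assignment in order to realize conditioning in the
Poissonized model. Here the formula left after deletion serves as a common
upper bound for two formulas of fixed length. The redundancy count, the
one-clause flip, and the query argument in Sections~\ref{sec:flip}
and~\ref{sec:main} are also due to Fang et al. We include them so that the
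proof is complete.

\section{Preliminaries}

\subsection{Formulas and Local Views}

A clause is a disjunction of literals on $K$ distinct variables out of $N$. A
formula $F=(C_1,\dots,C_M)$ is a list of clauses in numbered slots. We write
$\sigma\models F$ when $\sigma\in\{0,1\}^N$ satisfies every clause, and
$X(F)$ for the number of such solutions.

\begin{definition}[local views and irreducibility, after~\cite{fang2026}]
The \emph{view} of $F$ on a set $S$ of slots is $F|_S=(C_j)_{j\in S}$. An
\emph{evaluator} knows $N,K,M$ and learns about its input only by querying
slots, possibly adaptively; a query returns the whole clause. A family of
formulas is \emph{irreducible at scale $t$} if no evaluator with at most $t$
queries decides satisfiability on the entire family. A randomized evaluator
may err with probability at most $1/3$ on each input.
\end{definition}

\subsection{The Random Ensemble}

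Throughout, $\log$ is the binary logarithm, $H$ is the binary entropy
function in bits, and $N$ is sufficiently large. Fix $\varepsilon,\lambda>0$
and set
\begin{equation}\label{eq:param}
  K=\lceil(1+\varepsilon)\log N\rceil,\qquad p=2^{-K},\qquad q=1-p,\qquad
  M=\left\lfloor\frac{N\ln2-\ln\lambda}{-\ln q}\right\rfloor .
\end{equation}
The random formula $F$ has $M=\Theta(N^{2+\varepsilon})$ independent uniform
clauses, and $X=X(F)$. Each assignment falsifies a fraction $p$ of all
clauses. Since $Np\to0$ and $-\ln q=p+O(p^2)$, we have
\begin{equation}\label{eq:basic}
  Mp=O(N),\qquad Mp^2\to0,\qquad
  \mu:=\E X=2^Nq^M\to\lambda,\qquad \Lambda:=2^Ne^{-Mp}\to\lambda .
\end{equation}

Let $\sigma$ and $\tau$ be at Hamming distance $h=xN$. A clause falsified by
$\tau$ is also falsified by $\sigma$ exactly when it avoids the $h$ variables
on which they differ. The conditional probability of this is
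\begin{equation}\label{eq:rho}
  \rho_h:=\binom{N-h}{K}\Big/\binom NK
  \le(1-x)^K\le e^{-Kx}\le\frac1{1+Kx}.
\end{equation}

\section{Irreducibility at Logarithmic Width}\label{sec:proof}

\subsection{Poisson Solution Counting by Deleting and Refilling}

The following sum counts, on average, the other assignments that become or
remain solutions when all clauses falsified by one fixed assignment are
deleted.

\begin{lemma}[solutions after deletion]\label{lem:sum}
With the parameters~\eqref{eq:param},
\[
  \sum_{h=1}^N\binom Nh\bigl(1-p(1-\rho_h)\bigr)^M\le\lambda+o(1).
\]
\end{lemma}

\begin{proof}
Put $a_h=N(1-\rho_h)$. Then
\begin{equation}\label{eq:term}
  \bigl(1-p(1-\rho_h)\bigr)^M\le e^{-Mp(1-\rho_h)}=\Lambda^{1-\rho_h}\,2^{-a_h}.
\end{equation}
Fix $\theta\in(0,1/2)$ with $(1-\theta)^{1+\varepsilon}<1/2$. For
$h>\theta N$ we have
$N\rho_h\le(2(1-\theta)^{1+\varepsilon})^{\log N}\to0$. The right side
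of~\eqref{eq:term} is then $(\lambda+o(1))2^{-N}$ uniformly, so these $h$
contribute at most $\lambda+o(1)$.

Now let $1\le h=xN\le\theta N$. The last bound in~\eqref{eq:rho} says that
\begin{equation}\label{eq:recip}
  \frac1{a_h}\le\frac1N+\frac1{Kh}.
\end{equation}
Multiply by $\log\binom Nh$, which is at most $NH(x)$ and also at most
$h\log(e/x)$. This gives
\[
  \frac{\log\binom Nh}{a_h}\le H(x)+\frac{\log(e/x)}{K}.
\]
The right side is at most $H(1/K)+\log(eN)/K=1/(1+\varepsilon)+o(1)$ if
$x\le1/K$, and at most $H(\theta)+\log(eK)/K=H(\theta)+o(1)$ otherwise. It is
therefore at most $1-2\gamma$ for some constant $\gamma>0$. As
\eqref{eq:recip} gives $2a_h\ge\min\{N,Kh\}$, we conclude that
\[
  \sum_{1\le h\le\theta N}\binom Nh2^{-a_h}
  \le\sum_{1\le h\le\theta N}2^{-2\gamma a_h}
  \le\sum_{h=1}^N\bigl(2^{-\gamma N}+2^{-\gamma Kh}\bigr)=o(1).
\]
The remaining factor $\Lambda^{1-\rho_h}\le\max\{1,\Lambda\}$ is bounded.
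\end{proof}

\begin{theorem}[Poisson limit]\label{thm:poisson}
With the parameters~\eqref{eq:param}, for every fixed $k\ge0$,
\[
  \Prb[X=k]\to e^{-\lambda}\frac{\lambda^k}{k!}.
\]
\end{theorem}

\begin{proof}
Fix an assignment $\sigma$. Let $G$ be obtained from $F$ by deleting the
clauses that $\sigma$ falsifies. Let $F^*$ be obtained from $G$ by refilling
each empty slot, independently, with a uniform clause among those that
$\sigma$ satisfies. The clauses of $F^*$ are independent and uniform among
those satisfied by $\sigma$. Thus $F^*$ has the law of $F$ conditioned on
$\sigma\models F$.

Let $Y(\cdot)$ count solutions other than $\sigma$. Since $G$ is a subformula
of both $F$ and $F^*$,
\begin{equation}\label{eq:mono}
  Y(F)\le Y(G)\qquad\text{and}\qquad Y(F^*)\le Y(G).
\end{equation}
Consider an assignment at distance $h\ge1$ from $\sigma$. A given slot
excludes it with probability $p$ in $F$, at most $p/q$ in $F^*$, and
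$p(1-\rho_h)$ in $G$. Slots are independent, and $1-p/q=q(1-p^2/q^2)$. Hence
\eqref{eq:basic} and Lemma~\ref{lem:sum} give
\begin{align*}
  \E Y(F)&=(2^N-1)\,q^M=\lambda+o(1),\\
  \E Y(F^*)&\ge(2^N-1)\,q^M(1-Mp^2/q^2)=\lambda+o(1),\\
  \E Y(G)&=\sum_{h=1}^N\binom Nh\bigl(1-p(1-\rho_h)\bigr)^M\le\lambda+o(1).
\end{align*}
So $Y(G)-Y(F)$ and $Y(G)-Y(F^*)$ are nonnegative integers with mean $o(1)$.
By Markov's inequality, both vanish with probability $1-o(1)$. Moreover
$\sigma$ always satisfies $F^*$, and it satisfies $F$ with probability
$q^M=o(1)$. Therefore
\begin{equation}\label{eq:plusone}
  \Prb[X(F^*)=X(F)+1]\to1 .
\end{equation}

Negating variables preserves both the ensemble and the solution count, so the
law of $X(F^*)$ does not depend on $\sigma$. For fixed $k\ge1$, double
counting and~\eqref{eq:plusone} yield
\[
  k\,\Prb[X=k]=\sum_\sigma\Prb[\sigma\models F,\ X=k]
  =\mu\,\Prb[X(F^*)=k]=\lambda\,\Prb[X=k-1]+o(1).
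\]
By induction, $\Prb[X=k]=\Prb[X=0]\,\lambda^k/k!+o(1)$. For any fixed integer
$L\ge1$, Markov's inequality now gives
\[
  \Prb[X=0]\sum_{k<L}\frac{\lambda^k}{k!}+o(1)=\Prb[X<L]\in[1-\mu/L,\,1].
\]
Letting $N\to\infty$ and then $L\to\infty$ shows that
$\Prb[X=0]\to e^{-\lambda}$.
\end{proof}

This also gives the two assertions of \cite[Theorem~4]{fang2026} in their
original form. Pointwise convergence of the masses to those of
$\Pois(\lambda)$ implies convergence in total variation. By~\eqref{eq:mono}
and the three expectations, $\E Y(F^*)\to\lambda$, and so
$\E[X(X-1)]=\mu\,\E Y(F^*)\to\lambda^2$.

\subsection{Redundant Slots and One-Clause Flips}\label{sec:flip}

Call a slot \emph{redundant} if deleting its clause leaves the solution set
unchanged, and let $R$ be the set of redundant slots. Call $F$ \emph{good} if
it has a unique solution $s$ and $|R|\ge M-N\ln N$. For good $F$ and
$j\in R$, define the \emph{companion} $F^{(j)}$ by resetting the signs in
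$C_j$ so that every literal is false under $s$. Every slot keeps its
variables, so $F$ and $F^{(j)}$ have the same unsigned incidence graph.

\begin{lemma}[good formulas]\label{lem:good}
With the parameters~\eqref{eq:param}, $F$ is good with probability
$\lambda e^{-\lambda}+o(1)$. Every companion of a good formula is
unsatisfiable.
\end{lemma}

\begin{proof}
If $j\notin R$, some assignment falsifies the clause in slot $j$ and no
other. This has probability at most $2^Npq^{M-1}$, so
$\E[M-|R|]\le\mu Mp/q=O(N)$. By Markov's inequality, $|R|\ge M-N\ln N$ with
probability $1-o(1)$. Theorem~\ref{thm:poisson} with $k=1$ gives the first
claim. For $j\in R$, the clauses outside slot $j$ have $s$ as their only
solution, and the new clause excludes $s$.
\end{proof}

\subsection{The Structural Irreducibility Theorem}\label{sec:main}

\begin{theorem}[structural irreducibility]\label{thm:main}
Fix $\varepsilon,\lambda>0$ and sample $F$ with the
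parameters~\eqref{eq:param}. With probability tending to
$\lambda e^{-\lambda}$, the formula $F$ is good, and in particular uniquely
satisfiable. Every good $F$ has the following properties.
\begin{enumerate}
\item For every set $S$ of fewer than $M-N\ln N$ slots, there is an
unsatisfiable companion $F'$ with $F'|_S=F|_S$.
\item An evaluator that decides satisfiability on $F$ and all its companions
needs at least $|R|\ge M-N\ln N$ queries if it is deterministic, and at least
$|R|/3$ queries if it is randomized.
\end{enumerate}
In particular, for fixed $0<c<1$ and large $N$, every view of a good formula
on at most $N^c$ slots is shared with an unsatisfiable companion, and every
family that contains a good formula and its companions is irreducible at
scale $N^c$.
\end{theorem}

\begin{proof}
The probability is given by Lemma~\ref{lem:good}. For the first property,
$|S|<|R|$, so we may choose $j\in R\setminus S$ and take $F'=F^{(j)}$.

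For the second, fix $j\in R$ and run the evaluator on $F$ and on $F^{(j)}$
with the same coins. The two runs are identical unless the run on $F$ queries
slot $j$, yet the correct answers differ. Thus the run on $F$ queries $j$
with certainty in the deterministic case, and with probability at least
$2/3-1/3$ in the randomized case. Summing over $j\in R$ gives both bounds.
The last statement follows because $M=\Theta(N^{2+\varepsilon})$.
\end{proof}

\section{Discussion}

The proof of the main theorem is complete. This section compares it with the
earlier proofs and recovers two further conclusions that they provide.

\subsection{Comparison with the Earlier Proofs}

With a Poisson number of clauses, conditioning on $\sigma\models F$ amounts
to deleting clauses, which can only create solutions. This monotonicity is
the hypothesis of the Stein--Chen bound used in~\cite{fang2026,liu2026}. With
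exactly $M$ clauses it fails, since a refilled clause may destroy a solution.
The inequalities~\eqref{eq:mono} make it unnecessary, because each of $F$ and
$F^*$ is comparable with $G$. Once~\eqref{eq:plusone} is known, the limit can
be read off without solving Stein's equation.
Table~\ref{tab:compare} lists the changes.

\begin{table}[ht]
\centering
\caption{The Steps of the Original and the Present Proof}
\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}
  *{2}{>{\raggedright\arraybackslash}X}@{}}
\toprule
\textbf{Step} & \textbf{Fang et al.~\cite{fang2026}} & \textbf{This Paper}\\
\midrule
Sum over distances & Three separate estimates below the central range; five
auxiliary constants. & One estimate below the central range, with a one-line
case distinction; two constants.\\
\addlinespace
Poisson limit & Poissonization, positive relation, and a quoted Stein--Chen
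bound. & Three expectations, Markov's inequality, and a recursion.\\
\addlinespace
Return to $M$ clauses & A sandwich between two Poissonized ensembles. & Not
needed.\\
\addlinespace
Avoiding the view & A Chernoff bound and a union bound over variable sets. &
Counting slots, as in their query bound.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Companions on Unseen Variables}

The proof of \cite[Theorem~8]{fang2026} shows slightly more than is stated
there: the altered clause can avoid every variable of the view. This follows
from a degree bound. The number of clauses containing a given variable is
binomial with mean $d=MK/N$. By Chebyshev's inequality, some variable lies in
more than $2d$ clauses with probability at most $N/d=o(1)$. Outside this
event, the variables of any $N^c$ slots meet at most $2dKN^c=o(M)$ clauses,
for fixed $c<1$. If $F$ is good, some slot of $R$ therefore avoids all these
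variables.

\subsection{The Full Range of Widths}

The particular value of $K$ was needed only in Lemma~\ref{lem:sum}. With three
ranges of distances, the argument covers every width for which the Poisson
limit holds. This reproves the sufficiency part of
\cite[Theorem~2.2]{liu2026}, whose proof uses five ranges followed by the
Poissonized argument. The truncation of $K$ below is taken from that paper.

\begin{proposition}[general widths]\label{prop:general}
Lemmas~\ref{lem:sum} and~\ref{lem:good} and Theorems~\ref{thm:poisson}
and~\ref{thm:main} hold for all sequences $K\le N$ and $M$ such that
$N2^{-K}\to0$ and $2^N(1-2^{-K})^M\to\lambda\in(0,\infty)$.
\end{proposition}

\begin{proof}
The hypotheses imply~\eqref{eq:basic} and $M/N^2\to\infty$, so only
Lemma~\ref{lem:sum} needs a new proof. Put $w=\min\{K,\lceil2\log N\rceil\}$.
Then $N2^{-w}\to0$, and the upper bounds in~\eqref{eq:rho} hold with $w$ in
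place of $K$. We again use~\eqref{eq:term} and write $h=xN$.

If $x\ge1/2-1/w$, then $\rho_h\le2^{-w}(1+2/w)^w\le e^22^{-w}=o(1/N)$. As
before, these $h$ contribute at most $\lambda+o(1)$.

If $x\le1/w^2$, then $a_h\ge wh/(1+wx)\ge(w-1)h$. The sum of
$\binom Nh2^{-a_h}$ over these $h\ge1$ is at most $(1+2^{1-w})^N-1=o(1)$.

For the remaining $x$, write $H=H(x)$. The standard bounds $H\ge2x$ and
$1-H\ge2(1/2-x)^2$ show that $H$ and $1-H$ are both at least $2/w^2$, so
$H(1-H)\ge1/w^2$. Also $-\ln(1-H)=O(x\log w)$ uniformly. For $x\le1/4$ this
follows from $-\ln(1-H)=O(H)$ and $H\le x\log(e/x)$, and for $x>1/4$ from
$1-H\ge2/w^2$. Since $w\to\infty$, we get $\rho_h\le e^{-wx}\le(1-H)^2$, and
hence
\[
  \binom Nh2^{-a_h}\le2^{-N(1-H-\rho_h)}\le2^{-NH(1-H)}\le2^{-N/w^2}.
\]
There are at most $N$ such terms and $w=O(\log N)$, so their sum is $o(1)$.
\end{proof}

\section{Conclusion}

When $N2^{-K}\to0$ and the expected solution count tends to a positive
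constant, a solution can be planted in a random formula while, with high
probability, no other solution is gained or lost. This fact determines the
limiting law of the solution count. Together with the one-clause flip of Fang
et al., it proves their structural irreducibility theorem in the clause-query
model.

\end{document}
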